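\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{\bf Uniform-in-Time Numerical Analysis of the Parabolic Optimal Transport Problem in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brauer, Krawick and Santana bounded the error of an explicit centered scheme for the one-dimensional parabolic optimal transport problem. Their bound assumes that the iterates stay convex, grows with time, and is of first order at the boundary. We study the same scheme on boxes of any dimension, where it is no longer monotone. For $C^2$ densities and small mesh size $h$, we prove that the iterates stay uniformly convex and that the error in the transport map is $O(h^2)$, up to the boundary and uniformly in time. In one dimension we also treat discontinuous densities of bounded variation, and obtain first order convergence to the optimal map in a time-averaged $L^2$ norm. Examples show that both orders are optimal.
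\end{abstract}

\section{Introduction}

\subsection{The Optimal Transport Problem}

Optimal transport looks for the least expensive rearrangement of one distribution of mass into another. Our source and target are the boxes $X=\prod_{i=1}^d[0,B_i]$ and $Y=\prod_{i=1}^d[0,D_i]$, carrying positive probability densities $f$ and $g$. Any two axis-parallel boxes can be translated to this position. By Brenier's theorem \cite{Bre}, there is a unique map pushing $f$ to $g$ which is the gradient of a convex function, $T=\nabla u$, and it minimizes the quadratic cost. Put $\phi=\log f$, $\gamma=\log g$ and
\[
\F[v]=\log\det\nabla^2v+\gamma(\nabla v)-\phi .
\]
The parabolic optimal transport problem is to find $v(t,x)$, strictly convex in $x$, with
\begin{equation}\label{POT}\tag{P}
v_t=\F[v],\qquad v_i=0\text{ on }\{x_i=0\},\qquad v_i=D_i\text{ on }\{x_i=B_i\},\qquad v(0)=u_0 .
\end{equation}
Subscripts on $v$ denote derivatives. Except in Section \ref{sec:rough} and Example \ref{ex:rough}, we assume
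\begin{equation}\label{H}\tag{H}
f\in C^2(X),\quad g\in C^2(Y),\quad u_0\in C^4(X),\quad \nabla^2u_0>0,\quad u_0\text{ satisfies the boundary conditions}.
\end{equation}
One admissible $u_0$ is $Q(x)=\frac12x\cdot\Lambda x$, where $\Lambda=\operatorname{diag}(D_i/B_i)$.

This flow converges to $u$ on smooth uniformly convex domains \cite{Kit,AK}, and its analogue on closed manifolds is treated in \cite{KSW}. Those results do not cover boxes when $d\ge2$, so we prove what we need in the appendix. Sulman, Williams and Russell \cite{SWR} used the flow as a numerical method. For methods based on the elliptic equation, see \cite{BFO,Awa}.

We call a function on $\R^d$ \emph{even} if it is invariant under reflection in each hyperplane $\{x_i=kB_i\}$, $k\in\mathbb Z$. Even functions have period $2B_i$ in $x_i$. We extend $f$ evenly, and $g$ in the same way from $Y$. A potential $v$ is extended by requiring $v-Q$ to be even. The use of reflections for such problems is well known; see \cite{Jha}.

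\subsection{Discretization of the Problem}

Let $h_i=B_i/J_i$ with $J_i\in\mathbb N$, and let $h=\max h_i$. We assume $h\le\kappa\min h_i$ for a fixed $\kappa$. The grid is $\prod h_i\mathbb Z$. The time levels are $0=t_0<t_1<\cdots$, with steps $\tau_n=t_{n+1}-t_n$, and we write $v^n=v(t_n)$.

\begin{definition}
Let $\partial_i^+,\partial_i^-,\partial_i^0$ be the forward, backward and centered difference quotients. The discrete gradient is $\nabla_h=(\partial_i^0)$. The discrete Hessian $\nabla_h^2$ has diagonal entries $\partial_i^+\partial_i^-$ and off-diagonal entries $\partial_i^0\partial_j^0$.
\end{definition}

At all nodes of $X$, including those on the boundary, the scheme is
\begin{equation}\label{FD}\tag{F-D}
U^{n+1}=U^n+\tau_n\F_h[U^n],\qquad \F_h[U]=\log\det\nabla_h^2U+\gamma(\nabla_hU)-\phi,\qquad U^0=u_0 .
\end{equation}
Ghost values are fixed by requiring $U^n-Q$ to be even. If $\nabla_h^2U>0$ at every node, then $\partial_i^0U$ increases from $0$ to $D_i$ along each grid line of $X$ in direction $i$. Hence $\nabla_hU\in Y$, and the next step is defined.

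For $d=1$ this is exactly the scheme of Brauer, Krawick and Santana \cite{BKS}, which is the closest earlier work. Their analysis assumes that $\nabla_h^2U^n>0$ for all $n$ and that $v_{tt}$ and $v_{xxxx}$ are bounded. It gives bounds for $U^n-v^n$ of order $t_nh^2$ in the interior and $t_nh$ at the endpoints. They leave five matters open: discrete convexity, a bound for all time, second order at the boundary, higher dimensions, and piecewise continuous densities. Theorem \ref{main} settles the first four on fine grids, and Theorem \ref{rough} addresses the fifth.

Among related results, Berman \cite{Ber} showed that the Sinkhorn iteration approximates the flow on a torus, with a first order error bound that grows linearly in time. Dujardin and Lafitte \cite{DL} proved a first order bound, uniform in time, for a scheme for the linear Neumann heat equation. We know of no earlier error estimate for \eqref{FD} with $d\ge2$. In that case the mixed differences destroy the discrete maximum principle on which \cite{BKS} relies. We replace it by an estimate for difference quotients, obtained by freezing coefficients as in the classical linear theory \cite{Aro,Wid}. Comparing the scheme with a corrected exact solution is an idea of Strang \cite{Str}.

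\subsection{Structure of the Paper}

Section \ref{sec:error} states and proves the main error bound. Section \ref{sec:asym} compares the iterates with the optimal map, for smooth and then for discontinuous densities. Section \ref{sec:ex} gives examples showing that the rates are optimal. The appendix contains the derivative estimates for \eqref{POT}.

\section{Error Analysis of the Finite Difference Scheme}\label{sec:error}

Fix $p=2d+5$ and put $\sigma(t)=\min(t,1)^{1/2}$. Positive constants $C,c$ may change from line to line, but never depend on the mesh size or the time steps. The following facts are proved in the appendix.

\begin{prop}\label{reg}
Under \eqref{H}, problem \eqref{POT} has a unique classical solution for all $t\ge0$. It has the following properties, where $w=v_t$.
\begin{enumerate}
\item[(a)] There are constants $0<\delta_1\le\delta_2$ with $\delta_1I\le\nabla^2v\le\delta_2I$. Each $v(t)$ lies in $C^3(X)$, and $\nabla^2v(t)$ is Lipschitz on $\R^d$, uniformly in $t$.
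\item[(b)] For $t>0$ we have $w(t)\in C^2(\R^d)$, $|\nabla w|\le C$ and $|\nabla^2w|\le C/\sigma(t)$.
\item[(c)] For almost every $t$ we have $v(t)\in W^{4,p}(X)$ and $|\nabla^4v|\le C/\sigma(t)+H$ on $X$, where $\int_s^{s+1}\int_XH^p\le C$ for all $s\ge0$.
\item[(d)] As $t\to\infty$, $v(t)\to u$ exponentially in $C^3(X)$, where $\F[u]=0$ and $\nabla u=T$.
\end{enumerate}
\end{prop}

We can now state the main result. All norms are taken over the nodes of the closed box.

\begin{theorem}\label{main}
Assume \eqref{H}, and let $\delta_1,\delta_2$ be as in Proposition \ref{reg}(a). There are $h_0,C>0$ such that, if $h\le h_0$ and
\begin{equation}\label{CFL}
\tau_n\sum_{i=1}^dh_i^{-2}\le\frac{\delta_1}{4}\qquad\text{for all }n,
\end{equation}
then \eqref{FD} is defined for all $n$, and
\begin{gather}
\tfrac12\delta_1I\le\nabla_h^2U^n\le2\delta_2I,\qquad \|\nabla_h^2U^n-\nabla^2v^n\|_\infty\le Ch,\label{m1}\\
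\osc(U^n-v^n)+\|\nabla_hU^n-\nabla v^n\|_\infty\le Ch^2,\label{m2}\\
\|U^n-v^n\|_\infty\le Ch^2(1+t_n).\label{m3}
\end{gather}
\end{theorem}

For $d=1$, the step restriction of \cite{BKS} implies \eqref{CFL}. Estimate \eqref{m2} says that only the additive constant in $U^n$ drifts, and this constant does not affect the transport map. Example \ref{ex:smooth} shows that the drift really occurs.

We do not assume that $\nabla^4v$ is bounded, and usually it is not. For $d=1$, such a bound would make $w_x$ continuous up to $t=0$, and so force $\partial_x\F[u_0]=0$ at the endpoints. This already fails for quadratic $u_0$, constant $g$ and nonconstant affine $f$. When $d=2$, even the optimal potential can fail to be $C^4$ for smooth densities \cite{Jha}.

\subsection{The Local Error}

For a periodic grid function $z$, let $\langle z\rangle$ be its mean over a period, and set
\[
\|z\|_q=\langle|z|^q\rangle^{1/q},\qquad [z]_1=\max_i\|\partial_i^+z\|_\infty,\qquad [z]_2=\max_{i,j}\|\partial_i^+\partial_j^+z\|_\infty .
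\]

\begin{definition}
A sequence of even grid functions $r^n$ has \emph{size $A$} if $|r^n|\le A/\sigma(t_{n+1})+\rho^n$, where the $\rho^n\ge0$ are even and $\sum_{t\le t_n<t+1}\tau_n\|\rho^n\|_p^p\le A^p$ for every $t\ge0$.
\end{definition}

The corrected solution and its local error are
\[
V=v-\frac16\sum_ih_i^2v_{ii},\qquad \theta^n=\frac{V^{n+1}-V^n}{\tau_n}-\F_h[V^n].
\]
Since $V-Q$ is even, $V$ obeys the ghost point rule. Proposition \ref{reg}(a) gives
\begin{equation}\label{crude}
|V-v|+|\nabla_hV-\nabla v|\le Ch^2,\qquad|\nabla_h^2V-\nabla^2v|\le Ch .
\end{equation}
The purpose of the correction is the following sharper bound, which we prove in Section \ref{sec:bdry}. At every node $x\in X$ and for almost every time,
\begin{equation}\label{fine}
|\nabla_h^2V-\nabla^2v|(x)\le Ch^2\Big(h^{-d}\int_{N(x)}|\nabla^4v|^p\Big)^{1/p},\qquad N(x)=X\cap\prod_i[x_i-h_i,x_i+h_i].
\end{equation}

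\begin{lemma}\label{local}
For small $h$, the sequence $\theta^n$ has size $Ch^2$.
\end{lemma}

\begin{proof}
The local error $\theta^n$ is the average over $s\in(t_n,t_{n+1})$ of
\[
-\frac16\sum_ih_i^2w_{ii}(s)+\big(\F[v(s)]-\F_h[V(s)]\big)+\big(\F_h[V(s)]-\F_h[V^n]\big).
\]
By \eqref{crude}, \eqref{fine} and Proposition \ref{reg}, the first two terms are together at most
\[
Ch^2/\sigma(s)+Ch^2\Big(h^{-d}\int_{N(x)}H(s)^p\Big)^{1/p}.
\]
Next, $|\nabla_hV_t|+|\nabla_h^2V_t|\le C/\sigma$, and $\int_{t_n}^{t_{n+1}}\sigma^{-1}\le2\tau_n/\sigma(t_{n+1})$. Since $\tau_n\le Ch^2$, the third term is at most $Ch^2/\sigma(t_{n+1})$, and so is the average of $Ch^2/\sigma(s)$. Let $\rho^n$ be the average of the term containing $H$. The boxes $N(x)$ have bounded overlap, so Jensen's inequality gives $\tau_n\|\rho^n\|_p^p\le Ch^{2p}\int_{t_n}^{t_{n+1}}\int_XH^p$.
\end{proof}

\subsection{The Total Error}

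Put $a=(\nabla^2v)^{-1}$ and $b=(\nabla\gamma)(\nabla v)$. The matrix $a$ is uniformly Lipschitz on $\R^d$. The vector $b$ is bounded, but $b_i$ may jump across the faces orthogonal to the $i$th axis. For even $z$ we have $\partial_i^0z=0$ on those faces, so
\[
L_nz=\tr\big(a(t_n)\nabla_h^2z\big)+b(t_n)\cdot\nabla_hz
\]
is a well defined even grid function. We first study even solutions of
\begin{equation}\label{lin}
z^{n+1}=z^n+\tau_n(L_nz^n+r^n)
\end{equation}
under \eqref{CFL}, with $h$ small. Write $\ell_{n,m}=(t_n-t_m+h^2)^{1/2}$.

\begin{lemma}\label{finite}
If $r$ has size $A$ and $0\le t_n-t_m\le\Theta$, then
\begin{equation}\label{f1}
[z^n]_1+(h\ell_{n,m})^{1/2}[z^n]_2\le C_\Theta([z^m]_1+A).
\end{equation}
If $r=0$ and $0<t_n-t_m\le1$, then for every $\lambda\in\R$,
\begin{equation}\label{f2}
[z^n]_1\le C\ell_{n,m}^{-1-d/2}\|z^m-\lambda\|_2+C(t_n-t_m)^{1/2}\max_{m\le k<n}[z^k]_1 .
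\end{equation}
\end{lemma}

\begin{proof}
Fix a node $x_0$, and let $\bar a_k=a(t_k,x_0)$. Let $K_{n,m}$ be the convolution kernel of $\prod_{k=m}^{n-1}(I+\tau_k\tr(\bar a_k\nabla_h^2))$ on the infinite grid, where each node has measure $h_1\cdots h_d$.

\emph{Kernel bounds.} On $\{|\xi_i|\le\pi/h_i\}$, the symbol of $-\nabla_h^2$ is
\[
S(\xi)=s\otimes s+\operatorname{diag}\big(4h_i^{-2}\sin^4(h_i\xi_i/2)\big)\ge0,\qquad s_i=h_i^{-1}\sin(h_i\xi_i).
\]
Its trace is $\sum4h_i^{-2}\sin^2(h_i\xi_i/2)$. Hence $\lambda_k=\tr(\bar a_kS)$ satisfies $c|\xi|^2\le\lambda_k\le1/\tau_k$, by \eqref{CFL}. Also $|\nabla\lambda_k|\le C|\xi|$, and $|\nabla^j\lambda_k|\le C_jh^{j-2}$ for $j\ge2$.

Let $\ell=\ell_{n,m}$, and differentiate $\widehat K_{n,m}=\prod(1-\tau_k\lambda_k)$ a total of $j$ times. In each resulting term at most $j$ factors are differentiated. The others have product at most $C_je^{-c\ell^2|\xi|^2}$, because $h|\xi|\le C$. A factor differentiated once contributes, after summing over $k$, at most $C\ell^2|\xi|$. A factor differentiated $i\ge2$ times contributes at most $C_i\ell^i$. Thus $|\nabla^j\widehat K_{n,m}|\le C_j\ell^je^{-c\ell^2|\xi|^2}$.

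Let $\partial^q$ be a product of $q\le3$ difference quotients. The symbol of each is $O(|\xi|)$, and its derivatives of order $j\ge1$ are $O(h^{j-1})$. Integration by parts in the Fourier inversion formula therefore gives
\begin{equation}\label{kernel}
|\partial^qK_{n,m}(y)|\le C\ell^{-d-q}(1+|y|/\ell)^{-d-2}.
\end{equation}

\emph{Duhamel's formula.} We have
\[
z^n=K_{n,m}*z^m+\sum_{k=m}^{n-1}\tau_kK_{n,k+1}*\Big(\tr\big((a(t_k)-\bar a_k)\nabla_h^2z^k\big)+b(t_k)\cdot\nabla_hz^k+r^k\Big).
\]
Apply $\partial^q$ with $q=1$ or $2$, and evaluate at $x_0$. In the trace term, sum by parts once to move a difference off $z^k$. If it falls on the kernel, use $|a(t_k,y)-\bar a_k|\le C|y-x_0|$. If it falls on $a$, use the Lipschitz bound. Since $x_0$ is arbitrary, \eqref{kernel} and H\"older's inequality give
\begin{equation}\label{duh}
[z^n]_q\le C\ell_{n,m}^{1-q}[z^m]_1+C_\Theta\sum_{k=m}^{n-1}\tau_k\ell_{n,k+1}^{-q}\Big([z^k]_1+\frac A{\sigma(t_{k+1})}+\ell_{n,k+1}^{-d/p}\|\rho^k\|_p\Big).
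\end{equation}
For $s\in(t_k,t_{k+1})$ we have $\ell_{n,k+1}^2\ge c(t_n-s+h^2)$ and $1/\sigma(t_{k+1})\le C_\Theta(s-t_m)^{-1/2}$. The sums can thus be bounded by integrals.

For $q=1$, the last two terms in the sum contribute at most $C_\Theta A$, since $p>d+2$. To absorb the remaining sum, multiply by $e^{-M(t_n-t_m)}$, take the maximum over $n$, and choose $M$ large. This proves the bound for $[z^n]_1$.

For $q=2$, use $\ell_{n,k+1}^{-2}\le Ch^{-1/2}(t_n-s+h^2)^{-3/4}$ together with
\[
\int_0^t(t-s+h^2)^{-3/4}s^{-1/2}\,ds\le C(t+h^2)^{-1/4},\qquad \frac34+\frac d{2p}<1-\frac1p .
\]
This proves \eqref{f1}. For \eqref{f2}, apply the formula to $z-\lambda$ and bound the initial term by the Cauchy--Schwarz inequality instead.
\end{proof}

\begin{lemma}\label{contract}
There are $\Theta_0,\Theta_1\ge1$ such that, for small $h$, if $r=0$, $t_m\ge\Theta_0$ and $\Theta_1\le t_n-t_m\le\Theta_1+1$, then $[z^n]_1\le\frac12[z^m]_1$.
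\end{lemma}

\begin{proof}
Normalize $[z^m]_1=1$, and consider times up to $t_m+\Theta_1+1$. We write $o(1)$ for quantities that tend to zero uniformly as $h\to0$ and $\Theta_0\to\infty$, with $\Theta_1$ fixed. Constants written $C,c$ do not depend on $\Theta_1$.

Let $\zeta^k=z^k-\langle fz^k\rangle/\langle f\rangle$, and let $E_k=\langle f(\zeta^k)^2\rangle=\min_\lambda\langle f(z^k-\lambda)^2\rangle$. For $t_k\ge t_m+1$, Lemma \ref{finite} gives $\|\zeta^k\|_\infty+[z^k]_1+h^{1/2}[z^k]_2\le C_{\Theta_1}$. Therefore $\tau_k\|L_kz^k\|_\infty^2=o(1)$, and
\[
E_{k+1}\le E_k+2\tau_k\langle f\zeta^kL_kz^k\rangle+\tau_k\,o(1).
\]
Moreover, the forward, backward and centered differences of $z^k$ agree up to $o(1)$.

Let $u^{ij}$ be the entries of $(\nabla^2u)^{-1}$. Since $\F[u]=0$, the matrix $(fu^{ij})$ equals $g(\nabla u)\operatorname{cof}\nabla^2u$. The cofactor matrix is divergence free, so
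\[
\sum_i\partial_i(fu^{ij})=f\,(\partial_j\gamma)(\nabla u)
\]
away from the reflecting hyperplanes. Now sum by parts in the second order part of $\langle f\zeta^kL_kz^k\rangle$. By this identity and Proposition \ref{reg}(d), the terms in which a difference falls on $fa$ cancel the term containing $b$, up to $o(1)$, at nodes off the hyperplanes. The other nodes make up a fraction $O(h)$ of the total, and the summands there are bounded by $C_{\Theta_1}$. Hence
\[
\langle f\zeta^kL_kz^k\rangle=-\langle fa(t_k)\nabla_hz^k\cdot\nabla_hz^k\rangle+o(1)\le-c\sum_i\|\partial_i^+z^k\|_2^2+o(1)\le-cE_k+o(1),
\]
by the discrete Poincar\'e inequality. Lemma \ref{finite} also gives $E_k\le C$ for $t_k\le t_m+2$. We conclude that $E_k\le Ce^{-c(t_k-t_m)}+o(1)$.

Fix $\eta\in(0,\frac12)$ so small that the last coefficient in \eqref{f2} is at most $\frac14$ on intervals of length at most $2\eta$. If $t_n\ge t_m+2\eta$, choose $m'$ with $\eta\le t_n-t_{m'}\le2\eta$. Then
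\[
[z^n]_1\le Ce^{-c'(t_n-t_m)}+o(1)+\tfrac14\max_{m'\le k<n}[z^k]_1,
\]
where we may take $c'>0$ so small that $e^{2c'\eta}\le2$. Induction on $n$ gives $[z^n]_1\le C'e^{-c'(t_n-t_m)}+o(1)$, with $C'$ independent of $\Theta_1$. Choose $\Theta_1$ to make the first term at most $\frac14$ when $t_n-t_m\ge\Theta_1$. Then take $\Theta_0$ large and $h$ small.
\end{proof}

Set $\ell_n=\max(h,\sigma(t_n))$ and $|z|_n=[z]_1+(h\ell_n)^{1/2}[z]_2$.

\begin{prop}\label{stab}
There is $\beta_0>0$ such that the following holds for small $h$ and $0\le\beta\le\beta_0$. If \eqref{lin} holds for $n<N$ and $(e^{\beta t_n}r^n)_{n<N}$ has size $A$, then
\[
|z^n|_n\le Ce^{-\beta t_n}([z^0]_1+A)\qquad\text{for }n\le N .
\]
\end{prop}

\begin{proof}
Choose indices with $t_{m_1}\in[\Theta_0,\Theta_0+1]$ and $t_{m_{j+1}}-t_{m_j}\in[\Theta_1,\Theta_1+1]$, as far as $N$ allows. Linearity and the last two lemmas give
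\[
[z^{m_{j+1}}]_1\le\tfrac12[z^{m_j}]_1+CAe^{-\beta t_{m_j}}.
\]
Define $\beta_0$ by $e^{\beta_0(\Theta_1+1)}=3/2$, and iterate. Using \eqref{f1} before $m_1$ and between consecutive $m_j$, we obtain the bound for $[z^n]_1$. For $[z^n]_2$, apply \eqref{f1} with $m=0$ if $t_n\le2$, and with $1\le t_n-t_m\le2$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that two grid potentials $U,U'$ have discrete gradients and Hessians within $\eta\le\delta_1/2$ of $\nabla v^n$ and $\nabla^2v^n$. Their discrete gradients lie in the convex set $Y$, where $\gamma$ is $C^2$. Integrating the derivative of $\F_h$ along the segment from $U$ to $U'$ gives, for $z=U'-U$,
\begin{equation}\label{rem}
|\F_h[U']-\F_h[U]-L_nz|\le C\eta([z]_1+[z]_2)\le C\eta h^{-1/2}\frac{|z|_n}{\sigma(t_{n+1})}.
\end{equation}
The last step uses $\sigma(t_{n+1})\le C\ell_n\le C$.

Let $\eps^n=U^n-V^n$, so that $[\eps^0]_1\le Ch^2$. We claim that $|\eps^n|_n\le Mh^2$ for all $n$, with a constant $M$ chosen below. Suppose this holds for $n<N$. Then $[\eps^n]_2\le Mh$, since $\ell_n\ge h$. By \eqref{crude}, we may apply \eqref{rem} to $V^n$ and $U^n$ with $\eta=C(1+M)h$, once $h$ is small. In particular $\nabla_h^2U^n>0$, so $U^N$ is defined.

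For $n<N$, the error $\eps^n$ solves \eqref{lin} with
\[
r^n=\F_h[U^n]-\F_h[V^n]-L_n\eps^n-\theta^n .
\]
By \eqref{rem} and Lemma \ref{local}, this sequence has size $Ch^2(1+M(1+M)h^{1/2})$. Proposition \ref{stab} with $\beta=0$ gives
\[
|\eps^N|_N\le C_1h^2\big(1+M(1+M)h^{1/2}\big),
\]
with $C_1$ independent of $M$ and $N$. This also covers $N=0$. Take $M=2C_1$, and then take $h_0$ so small that $M(1+M)h_0^{1/2}\le1$. The claim follows, and with \eqref{crude} it gives \eqref{m1} and \eqref{m2}.

Finally, summation by parts shows that
\begin{equation}\label{mean}
|\langle L_nz\rangle|\le C[z]_1 .
\end{equation}
Hence $|\langle\eps^{n+1}-\eps^n\rangle|\le C\tau_n(h^2+\|r^n\|_1)$. Since $r$ has size $Ch^2$, summing gives $|\langle\eps^n\rangle|\le Ch^2(1+t_n)$. Together with \eqref{m2}, this proves \eqref{m3}.
\end{proof}

\subsection{The Boundary Conditions}\label{sec:bdry}

It remains to prove \eqref{fine}. We treat interior nodes and nodes on faces, edges and corners together. Fix a node $x\in X$, and consider the linear functional
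\[
\mathcal R\psi=\nabla_h^2\Big(\psi-\frac16\sum_ih_i^2\psi_{ii}\Big)(x)-\nabla^2\psi(x).
\]
It vanishes on cubic polynomials. Writing $y$ for the displacement from $x$, it also vanishes on $|y_i|^3$, because
\[
\partial_i^+\partial_i^-\big(|y_i|^3-h_i^2|y_i|\big)\big|_{y=0}=2h_i-2h_i=0 .
\]
Let $P$ be the cubic Taylor polynomial at $x$ of $(v-Q)|_X$. If $x$ lies on a face orthogonal to the $i$th axis, then $\partial_i(v-Q)=0$ on that face. So $P$ contains no monomial of degree exactly one in $y_i$. Reflection in the faces through $x$ therefore only turns terms $y_i^3$ into $\pm|y_i|^3$, and $\mathcal R$ annihilates the reflected $P$. It also annihilates $Q$.

On $N(x)$, the remainder $\psi=v-Q-P$ satisfies $|\psi|+h^2|\nabla^2\psi|\le Ch^3\osc_{N(x)}\nabla^3v$. Each point of the stencil reflects into $N(x)$, so $|\mathcal Rv|\le Ch\osc_{N(x)}\nabla^3v$. Morrey's inequality on $N(x)$ now gives \eqref{fine}. \qed

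\section{Asymptotic Error Analysis}\label{sec:asym}

\subsection{Smooth Densities}

The iterates converge to a translating solution of the scheme, at a rate independent of the grid.

\begin{theorem}\label{asym}
In the setting of Theorem \ref{main}, suppose $t_n\to\infty$ and $h$ is small. There are a grid potential $U^\infty$ and a number $\lambda_h$ with $\F_h[U^\infty]=\lambda_h$, $|\lambda_h|\le Ch^2$, and
\[
\|U^n-\lambda_ht_n-U^\infty\|_\infty\le Ce^{-ct_n},\qquad\|\nabla_hU^n-T\|_\infty\le C(h^2+e^{-ct_n}).
\]
\end{theorem}

\begin{proof}
The last bound follows from \eqref{m2} and Proposition \ref{reg}(d).

Let $W^n=\F_h[U^n]$, so that $U^{n+1}-U^n=\tau_nW^n$. By Theorem \ref{main} and Proposition \ref{reg}(b), we can apply \eqref{rem} to $U^n$ and $U^{n+1}$ with $\eta=Ch$. Thus $W^n$ solves \eqref{lin} with
\[
|r^n|\le Ch([W^n]_1+[W^n]_2)\le Ch^{1/2}|W^n|_n/\sigma(t_{n+1}).
\]
Also $[W^0]_1\le C$, because $W^0=\F[u_0]+O(h)$ and $\F[u_0]$ is Lipschitz. By Proposition \ref{stab}, the number $M_N=\max_{n\le N}e^{\beta_0t_n}|W^n|_n$ satisfies $M_N\le C(1+h^{1/2}M_N)$. Hence $[W^n]_1\le Ce^{-\beta_0t_n}$.

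By \eqref{mean} and $h[W^n]_2\le C[W^n]_1$, we have $|\langle W^{n+1}-W^n\rangle|\le C\tau_ne^{-\beta_0t_n}$. So $\|W^n-\lambda_h\|_\infty\le Ce^{-\beta_0t_n}$ for some number $\lambda_h$. Summing over $n$ yields $U^\infty$. Dividing \eqref{m3} by $t_n\to\infty$ gives $|\lambda_h|\le Ch^2$.
\end{proof}

\subsection{Discontinuous Densities}\label{sec:rough}

Now let $d=1$, $X=[0,B]$, $Y=[0,D]$, $h=B/J$ and $x_j=jh$, and drop \eqref{H}. We assume only that $f$ and $g$ are defined everywhere and lie between two positive constants. Let $F,G$ be their distribution functions, so that $T=G^{-1}\circ F$. Put
\[
q_j^n=\nabla_h^2U^n(x_j),\qquad q_*^n=\min_jq_j^n,\qquad\omega=\osc\phi+\osc\gamma .
\]

\begin{theorem}\label{rough}
Take any grid and any initial grid potential with $q_*^0>0$.
\begin{enumerate}
\item[(a)] If $\tau_n\le h^2q_*^n/(4+4\omega)$ for all $n$, then $\inf_nq_*^n>0$.
\item[(b)] Suppose $f$ and $g$ have bounded pointwise variation. There are $\eta_0,c,C>0$, depending only on $B$, $D$ and the bounds and variations of $f,g$, with the following property. If $\tau_n=\eta h^2q_*^n$ for a fixed $\eta\in(0,\eta_0]$, then $t_n\to\infty$ and
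\[
\sum_{t\le t_n<t+1}\tau_n\|\nabla_hU^n-T\|_2^2\le C(h^2+e^{-ct}),\qquad\|\nabla_hU^n-T\|_2\le C(h^{2/3}+e^{-ct_n}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We omit the index $n$ where possible, and write $W=\F_h[U]$.

(a) The sequence $q_j$ has period $2J$. For a block $I=\{i,\dots,k\}$ let $S_I=\sum_{j\in I}q_j$. Put $R=2+2e^\omega$, and choose $c_0>0$ so that initially
\begin{equation}\label{blocks}
S_I\ge c_0R^{|I|}\qquad\text{whenever }1\le|I|\le2J .
\end{equation}
We show that one step preserves \eqref{blocks}. The increment of $S_I$ is
\[
\tau h^{-2}\big[(W_{k+1}-W_k)+(W_{i-1}-W_i)\big],
\]
which vanishes if $|I|=2J$. Let $|I|<2J$. We have $W_{k+1}-W_k\ge\log(q_{k+1}/q_k)-\omega$, and likewise at the other end. Since $q_*(\log(S_I/q_*)+\omega)\le(1+\omega)S_I$, the increment is at least $-S_I/2$. This suffices if $S_I\ge2c_0R^{|I|}$. Otherwise, \eqref{blocks} for the block $I\cup\{k+1\}$ gives $q_{k+1}\ge(R/2-1)S_I\ge e^\omega q_k$. Similarly $q_{i-1}\ge e^\omega q_i$, so the increment is nonnegative.

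(b) Take $\eta_0\le1/(4+4\omega)$. Then (a) gives convexity and $t_n\to\infty$.

\emph{Cell masses.} For $0\le j<J$, let $P_{j+1/2}=(U_{j+1}-U_j)/h$ and $T_{j+1/2}=T(x_j+h/2)$. Give both sequences the value $0$ at index $-1/2$ and the value $D$ at index $J+1/2$. The intervals
\[
X_j=X\cap[x_j-h/2,x_j+h/2],\qquad Y_j=[P_{j-1/2},P_{j+1/2}],\qquad0\le j\le J,
\]
tile $X$ and $Y$. They satisfy $|Y_j|=q_j|X_j|$ and $\nabla_hU(x_j)\in Y_j$. With $\mu_j=\int_{X_j}f$ and $\nu_j=\int_{Y_j}g$, it follows that
\[
W_j=\log(\nu_j/\mu_j)+r_j,\qquad|r_j|\le\osc_{X_j}\phi+\osc_{Y_j}\gamma,\qquad\sum_j\mu_j(|r_j|+r_j^2)\le Ch .
\]
Set $Z=G(P)-G(T)$ at half-integer indices, so that $\nu_j-\mu_j=Z_{j+1/2}-Z_{j-1/2}$. Define
\[
\mathcal E=h^2+h\sum_{j=0}^{J-1}\int_{T_{j+1/2}}^{P_{j+1/2}}\big(G(y)-G(T_{j+1/2})\big)\,dy,\qquad\mathcal D=\sum_{j=0}^J(\nu_j-\mu_j)\log\frac{\nu_j}{\mu_j}.
\]
The energy $\mathcal E$ is comparable to $h^2+h\sum(P-T)^2$. Since $T$ is Lipschitz, $\|\nabla_hU-T\|_2^2\le C\mathcal E\le C$.

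\emph{Decay of $\mathcal E$.} We have $q_*\le D/B$, so $q_*|X_j|\le C\min(\mu_j,\nu_j)$. Also $\sum\min(\mu_j,\nu_j)\log^2(\nu_j/\mu_j)\le\mathcal D$. Therefore
\begin{equation}\label{quad}
\tau\sum_j|X_j|W_j^2\le C\eta h^2(\mathcal D+h).
\end{equation}
Taylor's formula and summation by parts give
\[
\mathcal E^{n+1}-\mathcal E\le-\tau\sum_j(\nu_j-\mu_j)W_j+C\tau^2h^{-2}\sum_j|X_j|W_j^2 .
\]
Distinguishing whether or not $|\log(\nu_j/\mu_j)|\ge4|r_j|$, we find
\[
|\nu_j-\mu_j||r_j|\le\tfrac14(\nu_j-\mu_j)\log(\nu_j/\mu_j)+C\mu_jr_j^2 .
\]
For small $\eta_0$ we thus obtain $\mathcal E^{n+1}-\mathcal E\le\tau(Ch-\mathcal D/2)$. In particular $\mathcal E^{n+1}\le C\mathcal E$. The difference quotient of $s^{3/2}$ between $\mathcal E$ and $\mathcal E^{n+1}$ then lies in $[\mathcal E^{1/2},C\mathcal E^{1/2}]$, so
\begin{equation}\label{E32}
(\mathcal E^{n+1})^{3/2}-\mathcal E^{3/2}\le\tau\mathcal E^{1/2}(Ch-\mathcal D/2).
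\end{equation}

\emph{A second energy.} Define $\zeta$ by $\zeta_{j+1}-\zeta_j=h(P-T)_{j+1/2}$ and $\sum\mu_j\zeta_j=0$. Let $\mathcal N=\sum\mu_j\zeta_j^2$. Then $\|\zeta\|_\infty\le C\mathcal E^{1/2}$ and $\mathcal N^{n+1}\le\sum\mu_j(\zeta_j+\tau W_j)^2$. Write
\[
\mu_jW_j=(\nu_j-\mu_j)-k_j+\mu_jr_j,\qquad k_j=\nu_j-\mu_j-\mu_j\log(\nu_j/\mu_j).
\]
Here $0\le k_j\le(\nu_j-\mu_j)\log(\nu_j/\mu_j)$. Since $G$ is increasing,
\[
\sum_j\zeta_j(\nu_j-\mu_j)=-h\sum Z(P-T)\le h^2-\mathcal E .
\]
Using \eqref{quad} and $h\le\mathcal E^{1/2}$, we get
\[
\mathcal N^{n+1}-\mathcal N\le\tau\big(2h^2-2\mathcal E+C\mathcal E^{1/2}(\mathcal D+h)\big).
\]
Add a large multiple $K$ of \eqref{E32} to cancel $\mathcal D$. By Young's inequality, $\mathcal M=\mathcal N+K\mathcal E^{3/2}$ satisfies
\[
\mathcal M^{n+1}-\mathcal M\le\tau(Ch^2-\mathcal E).
\]
Since $\mathcal M\le C\mathcal E\le C$, it follows that $\mathcal M^n\le C(h^2+e^{-ct_n})$. This gives the second estimate in (b). Summing the last display over $t\le t_n<t+1$ gives the first.
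\end{proof}

\section{Examples}\label{sec:ex}

Both examples have $X=Y=[0,1]$, $g=1$ and $u_0=x^2/2$.

\begin{example}\label{ex:smooth}
Let $f=\frac34(1+x^2)$, so that $T=\frac14(3x+x^3)$. The limit in Theorem \ref{asym} satisfies $\nabla_h^2U^\infty=e^{\lambda_h}f$ at the nodes. Summing this relation amounts to the trapezoidal rule, and gives $\nabla_hU^\infty=e^{\lambda_h}(T+h^2x/8)$. The boundary condition at $x=1$ then yields
\[
\lambda_h=-\log\Big(1+\frac{h^2}8\Big),\qquad\nabla_hU^\infty-T=\frac{h^2(x-x^3)}{4(8+h^2)} .
\]
So the order $h^2$ in \eqref{m2} is optimal, and so is the growth $h^2t_n$ in \eqref{m3}. Taking a product with uniform densities gives the same conclusion in every dimension.
\end{example}

\begin{example}\label{ex:rough}
Let $J\ge4$ be even, and let $f=\frac12+\mathbf 1_{[s,s+1/2]}$. The choices $s=h/4$ and $s=3h/4$ give the same nodal values, and hence the same iterates. Their optimal maps differ by $h/2$ on $[h,\frac12]$. The term $h^2$ in the first estimate of Theorem \ref{rough}(b) is therefore optimal.
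\end{example}

\section*{Conclusion and Outlook}

On boxes of any dimension, the centered scheme preserves convexity on fine grids and computes the transport map to second order for all time. Some limitations remain. The threshold $h_0$ in Theorem \ref{main} is not explicit. Theorem \ref{rough} holds on every grid, but it is one-dimensional, it uses a smaller step constant than \cite{BKS}, and it compares the iterates with $T$ rather than with the flow. Curved domains would need a different discretization of the boundary condition.

\appendix
\section{Derivative Estimates}

We prove Proposition \ref{reg}. Repeated indices are summed unless stated otherwise, and H\"older norms in $(t,x)$ are parabolic. We use the following standard results.
\begin{enumerate}
\item[(R1)] For uniformly parabolic linear equations with H\"older leading coefficients, the interior Schauder estimates hold. So do the $W^{2,1}_q$ estimates for $1<q<\infty$, both in the interior and for the Cauchy problem with $W^{2,\infty}$ data. For $0<t-s\le1$ and $k=0,1$, the fundamental solution of $\partial_t-a^{ij}\partial_{ij}$ satisfies $|\nabla_x^k\Gamma|\le C(t-s)^{-(d+k)/2}e^{-c|x-y|^2/(t-s)}$. See \cite[Ch.~IV]{LSU}.
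\item[(R2)] If $\mathcal G$ is concave and uniformly elliptic, there is $\alpha\in(0,1)$ for which solutions of $v_t-\mathcal G(\nabla^2v)=R$ satisfy an interior $C^{2+\alpha,1+\alpha/2}$ estimate in terms of $\|v\|_\infty$, $\|R\|_{C^{\alpha,\alpha/2}}$ and $|\mathcal G(0)|$. See \cite{Wan}.
\item[(R3)] Nonnegative solutions of uniformly parabolic equations with bounded coefficients satisfy the Harnack inequality \cite{KS}.
\end{enumerate}

After reflection, \eqref{POT} is a periodic problem in which $\phi$ and $\gamma$ are Lipschitz and $u_0-Q\in C^{2,1}(\R^d)$. Mollify these three functions with a nonnegative kernel that is even in each variable. The mollified problem has a smooth solution for a short time, and $v-Q$ is even by uniqueness. We first obtain bounds that depend neither on the mollification nor on time.

\subsection{Bounds on $\nabla^2v$}

Let $\mathcal L=a^{ij}\partial_{ij}+b\cdot\nabla-\partial_t$. Then $\mathcal Lw=0$ and $\mathcal Lv_k=\phi_k$. The maximum principle bounds $w$, so $\det\nabla^2v$ lies between positive constants. Convexity and periodicity bound $\nabla v-\Lambda x$.

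We use a Pogorelov-type argument; compare \cite{KSW} for smooth data. The new point is that $\nabla^2\phi$ and $\nabla^2\gamma$ are not uniformly bounded. Before mollification, $\nabla^2\phi$ is a bounded matrix plus terms supported on the hyperplanes $\{x_i=kB_i\}$. Each such term is a bounded multiple of $e_i\otimes e_i$ times surface measure. The same holds for $\gamma$. Put
\[
\Phi(x)=K\sum_i|\sin(\pi x_i/B_i)|,\qquad\Psi(y)=K\sum_i|\sin(\pi y_i/D_i)| .
\]
For $K$ and then $C_0$ large enough, we have in the sense of distributions
\[
\pm\nabla^2\phi\le\mathcal A:=\nabla^2\Phi+C_0I,\qquad\pm\nabla^2\gamma\le\mathcal B:=\nabla^2\Psi+C_0I .
\]
These inequalities persist when $\Phi$ and $\Psi$ are mollified too. For unit vectors $\xi$, consider the periodic function
\[
Z=\log v_{\xi\xi}+\Phi(x)+\Psi(\nabla v)+\tfrac M2|\nabla v-\Lambda x|^2 .
\]
Suppose that its maximum over $(t,x,\xi)$, with $t$ in a compact interval starting at $0$, occurs at a positive time. There $\xi$ is an eigenvector for the largest eigenvalue $\mu$ of $\nabla^2v$. Differentiating the equation twice gives
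\[
\mathcal Lv_{\xi\xi}=a^{ik}a^{jl}v_{ij\xi}v_{kl\xi}-\mu^2\gamma_{\xi\xi}+\phi_{\xi\xi}.
\]
Since $a\ge\xi\otimes\xi/\mu$, the first term is at least $a^{ik}v_{i\xi\xi}v_{k\xi\xi}/\mu$. As $\mathcal A,\mathcal B\ge0$, we obtain
\begin{align*}
\mathcal L\log v_{\xi\xi}&\ge-\mu\gamma_{\xi\xi}+\phi_{\xi\xi}/\mu\ge-\tr(\mathcal B\nabla^2v)-\tr(\mathcal Aa),\\
\mathcal L\big(\Phi+\Psi(\nabla v)\big)&\ge\tr(\mathcal Aa)+\tr(\mathcal B\nabla^2v)-C_0(\tr a+\tr\nabla^2v)-C,\\
\mathcal L\tfrac12|\nabla v-\Lambda x|^2&\ge\tr\nabla^2v+\tr(\Lambda^2a)-C .
\end{align*}
For large $M$ these add up to $0\ge\mathcal LZ\ge\mu-C$. Hence $Z\le C$ everywhere, and $\delta_1I\le\nabla^2v\le\delta_2I$.

The bounds on $w$ and $\nabla^2v$ show that $\nabla v$, and hence $R=\gamma(\nabla v)-\phi$, is Lipschitz in $x$ and $\frac12$-H\"older in $t$. On a compact range of positive matrices, $\log\det$ agrees with a concave uniformly elliptic operator, so (R2) applies.

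To reach $t=0$, extend $v$ to a short interval of negative times by $u_0+t\,w_0*\chi_{\sqrt{|t|}}$. Here $\chi_s$ is a mollifier at scale $s$, and $w_0=w(0)$ is uniformly Lipschitz. The time derivative and the Hessian of this extension are Lipschitz in $(x,\sqrt{|t|})$, and equal $w_0$ and $\nabla^2u_0$ at $t=0$. So $v_t-\log\det\nabla^2v$ is H\"older across $t=0$. Now (R2) bounds $w$ and $\nabla^2v$ in $C^{\alpha,\alpha/2}$, uniformly for $t\ge0$.

By Schauder theory the mollified solutions exist for all time. A subsequence converges to a solution of \eqref{POT}, which is unique by the maximum principle. Since $v$ is uniformly convex and satisfies the boundary conditions, $\nabla v(t)$ maps $X$ diffeomorphically onto $Y$, and interior to interior.

\subsection{Bounds on $\nabla v_t$ and $\nabla^2v_t$}

For the mollified problems, apply Duhamel's formula to $w_t-a^{ij}w_{ij}=b\cdot\nabla w$. The Gaussian bounds, the identity $\int\Gamma\,dy=1$ and the Lipschitz bound on $w_0$ give, for $t\le1$,
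\[
\|\nabla w(t)\|_\infty\le C+C\int_0^t(t-s)^{-1/2}\|\nabla w(s)\|_\infty\,ds .
\]
Hence $|\nabla w|\le C$ for $t\le1$, and the same formula gives $|w(t)-w_0|\le C\sqrt t$.

For any $t>0$, let $r=\sigma(t)/2$. Then $w$ has oscillation at most $Cr$ on $(t-r^2,t]\times\{|y-x|<r\}$. The rescaled $W^{2,1}_q$ estimate with large $q$ gives $|\nabla w|+r^\alpha[\nabla w]_{\alpha}\le C$ on a smaller cylinder. These bounds pass to the limit. So does the equation, since the coefficients $b$ converge boundedly almost everywhere.

From now on $v$ is the limit solution. The function $b\cdot\nabla w$ is even, and $b$ is H\"older on the closed box $X$. Hence $b\cdot\nabla w$ is H\"older across the faces, with seminorm at most $Cr^{-\alpha}$. The rescaled Schauder estimate gives $|\nabla^2w|\le C/r$. This proves (b).

\subsection{Bounds on $\nabla^3v$ and $\nabla^4v$}

All Sobolev bounds below hold on time intervals of length one, uniformly, and for every finite $q$. We have
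\begin{equation}\label{first}
\partial_tv_l-a^{ij}\partial_{ij}v_l=R_l,
\end{equation}
with bounded right side and initial data having bounded second derivatives. By (R1), applied before passing to the limit, $\nabla^3v\in L^q$. Consequently $R\in L^q_tW^{2,q}(X)$.

Let $k\ne l$. Reflection in a face orthogonal to the $k$th axis leaves $R_l$ unchanged. So $\partial_kR_l$ has no singular part, and lies in $L^q$ on the whole torus. Also $\partial_{kl}u_0\in C^{1,1}(\R^d)$. Indeed, it vanishes on the faces orthogonal to axes $k$ and $l$, where it is reflected oddly. On the other faces it has zero normal derivative and is reflected evenly.

Take difference quotients of \eqref{first} in $x_k$. The new right side is bounded in $L^q$, because $\nabla a$ and $\nabla^3v$ lie in $L^{2q}$. Hence
\[
v_{kl}\in W^{2,1}_q\qquad(k\ne l).
\]
In particular, $\nabla v_{kl}$ is bounded and H\"older. The remaining third derivatives are determined by the equation. On $X$, with no sum over $k$,
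\begin{equation}\label{pure}
a^{kk}v_{kkk}=w_k-R_k-\sum_{(i,j)\ne(k,k)}a^{ij}v_{ijk}.
\end{equation}
Every $v_{ijk}$ in the sum is a first derivative of some $v_{kl}$ with $l\ne k$. Thus $\nabla^3v(t)$ is continuous on $X$ and uniformly bounded, and it is uniformly H\"older on $X$ for $t\ge1$. Since $\nabla^2v$ is continuous on $\R^d$, this proves (a). Differentiating \eqref{pure} in the interior of $X$ gives
\[
|\nabla^4v|\le C\big(1+|\nabla^2w|\big)+C\sum_{k\ne l}|\nabla^2v_{kl}| .
\]
This proves (c), with $H$ equal to the last term.

\subsection{Convergence as $t\to\infty$}

Applying (R3) on the torus gives $\osc w(t)\le Ce^{-ct}$. By a change of variables,
\[
\int_Xfe^w=\int_Xg(\nabla v)\det\nabla^2v=\int_Yg=\int_Xf .
\]
So $w(t)$ vanishes somewhere, and $|w|\le Ce^{-ct}$. Therefore $v(t)$ converges uniformly, at an exponential rate, to a convex function $u$. Interpolation with the $C^{3,\alpha}(X)$ bound gives exponential convergence in $C^3(X)$. The limit satisfies $\F[u]=0$, and $\nabla u$ maps $X$ diffeomorphically onto $Y$. Hence $\nabla u$ pushes $f$ to $g$, and equals $T$ by Brenier's theorem. This proves (d). \qed

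\end{document}
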